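\documentclass[11pt]{amsart}
\usepackage{times}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{a4wide}

\title[Binary codes in the Plotkin range]{Binary codes in the Plotkin range relative to the radius of three points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defi}{Definition}[section]
\newtheorem{definition}[defi]{Definition}
\newtheorem{proposition}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{corollary}[defi]{Corollary}
\newtheorem{remark}[defi]{Remark}
\newtheorem{lemma}[defi]{Lemma}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\F}{{\mathbb{F}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\rr}{\overline{r}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\card}{\operatorname{card}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SDP}{\operatorname{SDP}}

\begin{document}

\begin{abstract}
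We consider binary codes of length $n$, with even distances, in which no
ball of radius $m-1$ contains three codewords. For all $n\leq 4m$ we
construct such codes of size at least $c\min\{n,(4m/(4m-n))^{3/2}\}$, with
$c>0$ absolute, and we show that they meet the semidefinite programming
bound of Bachoc and Z\'emor up to a constant factor. For $n=4m\geq 8$, the
maximum size and the bound both equal $4n$ whenever a Hadamard matrix of
order $n$ exists.
\end{abstract}

\maketitle

\section{Introduction}

Let $A(n,d)$ be the largest size of a code of minimum distance at least $d$
in the Hamming space $H_n=\F_2^n$. This number is well understood in the
Plotkin range $n\leq 2d$. Take $d=2m$ and set
\begin{equation*}
\theta:=\frac{4m}{4m-n},
\end{equation*}
with $\theta=\infty$ if $n=4m$. Plotkin proved that
$A(n,2m)\leq 2\lfloor\theta/2\rfloor$ for $n<4m$ and that $A(4m,2m)\leq 8m$.
Levenshtein showed that these bounds are attained if enough Hadamard
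matrices exist \cite[Chapter 2]{MS}.

A code of minimum distance $2m$ corrects $m-1$ errors. If the decoder may
answer with a list of two words, the relevant parameter becomes the
{\em radius} of three codewords, that is, the radius of a smallest ball
containing them. Following Bachoc and Z\'emor \cite{BZ}, we write
$A_2^+(n,r,m)$ for the largest size of a code with even distances in which
all triples of distinct words have radius at least $m$. The parity condition
is harmless, since the same quantity for arbitrary codes is
$A_2(n,r,m)=A_2^+(n+1,r,m)$. Bachoc and Z\'emor adapted the method of
Schrijver \cite{S} to this problem. They obtained a semidefinite program
whose optimal value, denoted here by $\SDP(n,m)$, is an upper bound for
$A_2^+(n,r,m)$, and they computed it for $10\leq n\leq 19$. One would like to
know how much room this bound leaves for improvement.

For lists of size two, the rate vanishes at the same relative radius $1/4$
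as for unique decoding \cite{Bli}, so the Plotkin range is again $n\leq 4m$.
The union of two ordinary codes has at most $2\theta$ words there, but this
is far from optimal. Alon, Bukh and Polyanskiy \cite{ABP} proved that, when
the length is allowed to be arbitrarily large, the maximum size has order
$\theta^{3/2}$. This is a binary phenomenon: over larger alphabets the size
is inversely proportional to the gap to the threshold \cite{RYZ}. The theorem
of \cite{ABP} does not say what happens for a prescribed length. Random
sampling of coordinates brings the length of their codes down to
$O(\theta^2\log\theta)$, which settles the order of $A_2^+(n,r,m)$ when
$4m-n$ is at least of order $\sqrt{n\log n}$. Closer to the threshold a
polynomial gap remains. At $n=4m$, for instance, their upper bound gives
$O(n^{3/2})$ after shortening, while two Hadamard codes give $4n$ words.

In this paper we close this gap, and we find that the bound of \cite{BZ} has
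the right order throughout the Plotkin range. We prove that there is an
absolute constant $c>0$ such that, for all positive integers $n\leq 4m$,
\begin{equation}\label{main}
c\min\{n,\theta^{3/2}\}\ \leq\ A_2^+(n,r,m)\ \leq\ \SDP(n,m)\ \leq\
4\min\{n,\theta^{3/2}\}.
\end{equation}
Thus the size stays linear in $n$ until $4m-n$ reaches the order $n^{1/3}$,
whereas $A(n,2m)$ starts to decay at once. The lower bound comes from
explicit linear codes with $q^3$ words and length less than $3q^3$, where $q$
is any power of $2$. For their parameters, no method can improve the bound of
\cite{BZ} by a factor $2.6$. At the threshold itself we obtain the exact
counterpart of Plotkin's value: if $m\geq 2$ and a Hadamard matrix of order
$4m$ exists, then
\begin{equation}\label{exact}
A_2^+(4m,r,m)=\SDP(4m,m)=16m.
\end{equation}
This explains the entries $48$ and $64$ in \cite[Table 2]{BZ}. We do not
determine the asymptotic constant when $n<4m$, and we do not treat $n>4m$.

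The upper bound in \eqref{exact} is a Euclidean statement: {\em a set of unit
vectors of $\R^n$, no three of which are pairwise acute, has at most $4n$
elements.} It is the version for triples of Rankin's bound $2n$ \cite{Ra}. It
also contains the theorem of Rosenfeld \cite{Ro} on lines among any three of
which two are orthogonal. That theorem has been reproved by semidefinite
programming, see \cite{BBMO}, but these proofs use that one of three inner
products takes a prescribed value, and here only its sign is known.

Section \ref{sec:sdp} extracts from the program of \cite{BZ} the few
inequalities that we need. Section \ref{sec:upper} derives the upper bounds.
Section \ref{sec:codes} constructs two families of linear codes, and Section
\ref{sec:lower} proves \eqref{main} and \eqref{exact}. Numerical examples are
given in Section \ref{sec:num}.

\section{The radius of triples and the SDP bound}\label{sec:sdp}

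\subsection{The radius.}

The radius of three words is
\begin{equation*}
r(x_1,x_2,x_3)=\min_{y\in H_n}\max_i d(y,x_i),
\end{equation*}
and $r_2(C)$ is its minimum over the triples of distinct words of $C$. By
\cite[Section 3.2]{BZ}, the radius equals
$\max_{i,j}\lceil d(x_i,x_j)/2\rceil$. Indeed, geodesics from the three words
to their coordinatewise majority form a tree isometrically embedded in $H_n$,
and the radius of a tree is half its diameter, rounded up. Call a code
{\em even} if all its distances are even. For such a code,
\begin{equation}\label{criterion}
r_2(C)\geq m\ \Longleftrightarrow\ \text{among any three words of $C$, two
are at distance at least $2m$.}
\end{equation}

\subsection{The semidefinite program.}

The program of \cite[Section 6]{BZ} has one variable $x_{a,b,c}$ for each
triple $(a,b,c)$ that occurs as $(d(y,z),d(x,z),d(x,y))$ with $x,y,z\in H_n$.
A code $C$ gives a feasible point, for which $x_{a,b,c}$ is the number of
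such triples in $C^3$ divided by $|C|$. The objective is $\sum_c x_{0,c,c}$.
Let $t(a,b,c)$ count the words at distances $a$ and $b$ from two given words
at distance $c$. For even codes with $r_2\geq m$, the constraints include the
following ones.
\begin{enumerate}
\item[(S1)] $x_{0,0,0}=1$, and $x_{a,b,c}$ is nonnegative and symmetric in
$a,b,c$.
\item[(S2)] For every positive semidefinite kernel on $H_n$ of the form
$(u,v)\mapsto\phi(wt(u),wt(v),d(u,v))$,
\begin{equation*}
\sum_{a,b,c}x_{a,b,c}\,\phi(a,b,c)\geq 0,\qquad
\sum_{a,b,c}\big(t(a,b,c)x_{0,c,c}-x_{a,b,c}\big)\phi(a,b,c)\geq 0.
\end{equation*}
\item[(S3)] $x_{a,b,c}=0$ if one of $a,b,c$ is odd, or if $0<a,b,c<2m$.
\end{enumerate}
In \cite{BZ}, (S2) appears in block diagonal form, as the matrix inequalities
(vii) and (viii). The two forms are equivalent by the block diagonalization
of the $S_n$-invariant kernels \cite{S}. We let $\SDP(n,m)$ be the optimal
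value of the full program, so that $A_2^+(n,r,m)\leq\SDP(n,m)$.

\subsection{Triple distributions.}

It is convenient to replace distances by inner products, which allows us to
deal with the sphere at the same time. Let
$\mu:[-1,1]^3\to[0,\infty)$ have finite support. For real functions $f,g,h$
on $[-1,1]$ we put
\begin{equation*}
[f,g,h]:=\sum_{\alpha,\beta,\gamma}\mu(\alpha,\beta,\gamma)
f(\alpha)g(\beta)h(\gamma),\qquad
\langle f\rangle:=\sum_\alpha\mu(1,\alpha,\alpha)f(\alpha).
\end{equation*}
We denote by $\one$ the constant function $1$, by $\tau$ the function
$\tau(\alpha)=\alpha$, and by $e$ the indicator function of $\{1\}$.

\begin{definition}
We call $\mu$ a triple distribution of dimension $n$ and of size
$M:=\langle\one\rangle$ if:
\begin{enumerate}
\item[(T1)] $\mu$ is symmetric, $\mu(1,1,1)=1$, and $\mu(1,\beta,\gamma)=0$
for $\beta\neq\gamma$;
\item[(T2)] $[f,f,\one]\geq 0$ and $[f,f,\tau]\geq 0$ for every $f$;
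\item[(T3)] $\langle\tau\rangle\geq 0$ and $\langle\tau^2\rangle\geq M/n$.
\end{enumerate}
For $\eps\geq 0$, we say that $\mu$ is $\eps$-free if
$\mu(\alpha,\beta,\gamma)=0$ whenever $-\eps<\alpha,\beta,\gamma<1$.
\end{definition}

By (T1), the form $[f,g,h]$ is symmetric and $[e,f,g]=\langle fg\rangle$.

\begin{proposition}\label{prop dist}
The following hold:
\begin{enumerate}
\item Let $n\leq 4m$. A point satisfying {\rm (S1)--(S3)}, with objective
value $M$, gives an $\eps$-free triple distribution of dimension $n$ and size
$M$, where $\eps=(4m-n)/n$.
\item A finite nonempty set $X$ of unit vectors of $\R^n$ gives a triple
distribution of dimension $n$ and size $|X|$. It is $\eps$-free if among any
three elements of $X$, two have inner product at most $-\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Set $\mu(1-2a/n,1-2b/n,1-2c/n):=x_{a,b,c}$. Then (T1) follows from (S1),
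and (S3) shows that $\mu$ is $\eps$-free. The kernels
\begin{equation*}
K_1=n-2d(u,v)=\sum_i(-1)^{u_i+v_i},\qquad
K_2=\frac{(n-2d(u,v))^2-n}{2}=\sum_{i<j}(-1)^{u_i+u_j+v_i+v_j}
\end{equation*}
are positive semidefinite. So are $F(u)F(v)$ and $F(u)F(v)K_1$, where
$F(u)=f(1-2wt(u)/n)$. The first inequality of (S2), applied to the last two
kernels, gives (T2). Now add the two inequalities of (S2) for the kernel
$K_i$. Since $\sum_{a,b}t(a,b,c)=2^n$, we get $\sum_cx_{0,c,c}K_i(c)\geq 0$.
For $i=1,2$ this is (T3).

(ii) Let $\mu(\alpha,\beta,\gamma)$ be $1/|X|$ times the number of
$(x,y,z)\in X^3$ with $(y\cdot z,x\cdot z,x\cdot y)=(\alpha,\beta,\gamma)$.
Property (T1) and the assertion on $\eps$ are clear. Property (T2) follows
from
\begin{equation*}
|X|\,[f,f,\one]=\sum_z\Big(\sum_xf(x\cdot z)\Big)^2,\qquad
|X|\,[f,f,\tau]=\sum_z\Big\|\sum_xf(x\cdot z)x\Big\|^2.
\end{equation*}
Finally $|X|\langle\tau\rangle=\|\sum_xx\|^2$, and the Gram matrix $G$ of $X$
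has rank at most $n$, so that
$|X|\langle\tau^2\rangle=\operatorname{tr}(G^2)\geq(\operatorname{tr}G)^2/n=|X|^2/n$.
\end{proof}

\section{Upper bounds in the Plotkin range}\label{sec:upper}

In this section $\mu$ is a triple distribution of dimension $n$ and size $M$,
and
\begin{equation*}
B(f,g):=[f,g,\tau].
\end{equation*}
The bilinear forms $B$ and $[\,\cdot,\cdot,\one]$ are positive semidefinite,
and both take the value $1$ at $(e,e)$. The Cauchy--Schwarz inequality
therefore gives, for every $f$,
\begin{equation}\label{CS}
B(f,f)\geq\langle f\tau\rangle^2,\qquad [f,f,\one]\geq\langle f\rangle^2.
\end{equation}

\subsection{A Rankin type bound.}

\begin{theorem}\label{thm 4n}
If $\mu$ is $0$-free, then $M\leq 4n$.
\end{theorem}

\begin{proof}
Write $\tau=e+P-N$, where $P(\alpha)=\alpha$ for $0<\alpha<1$,
$N(\alpha)=-\alpha$ for $\alpha<0$, and both functions vanish elsewhere. The
functions $e,P,N$ are nonnegative with disjoint supports, and the hypothesis
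says that $[P,P,P]=0$. Let $p:=\langle P^2\rangle$ and
$\nu:=\langle N^2\rangle$. By (T3),
\begin{equation*}
M/n\leq\langle\tau^2\rangle=1+p+\nu,
\end{equation*}
so it is enough to prove that $p+\nu\leq 3$.

Expanding $\tau$ in the last argument, we find
\begin{align*}
B(P,P)&=p-[P,P,N],\\
B(P,N)&=[P,P,N]-[P,N,N],\\
B(N,N)&=\nu+[P,N,N]-[N,N,N].
\end{align*}
Moreover $\langle P\tau\rangle=p$ and $\langle N\tau\rangle=-\nu$. The first
line and \eqref{CS} give $p^2\leq p$, hence $p\leq 1$. When the three lines
are added, the mixed terms cancel, and we get
\begin{align*}
p+\nu&\geq B(P,P)+B(P,N)+B(N,N)\\
&=\tfrac14B(P-N,P-N)+\tfrac34B(P+N,P+N)\\
&\geq\tfrac14(p+\nu)^2+\tfrac34(p-\nu)^2,
\end{align*}
using \eqref{CS} again. Suppose that $\sigma:=p+\nu>3$. Then
$\nu-p=\sigma-2p\geq\sigma-2>0$, and so $4\sigma\geq\sigma^2+3(\sigma-2)^2$.
This reads $(\sigma-1)(\sigma-3)\leq 0$, a contradiction.
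\end{proof}

\begin{corollary}\label{cor sphere}
Let $X$ be a set of unit vectors of $\R^n$ such that among any three of them,
two have a nonpositive inner product. Then $|X|\leq 4n$, and this is best
possible for $n\geq 2$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop dist} (ii) and Theorem \ref{thm 4n} to the finite
subsets of $X$. The union of two disjoint regular cross-polytopes attains the
bound.
\end{proof}

\begin{remark}
Consider a family of lines of $\R^n$ among any three of which two are
orthogonal. Taking both unit vectors of every line, Corollary
\ref{cor sphere} shows that there are at most $2n$ lines. This is Rosenfeld's
theorem \cite{Ro}, whose proof also rests on the vanishing of the trace of a
cube. Balla \cite{Ba} used the rank inequality, with separate estimates for
the positive and the negative inner products, to bound ordinary codes near
the Plotkin range. The new step above is the cancellation of the terms
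$[P,P,N]$ and $[P,N,N]$, which controls the negative inner products.
\end{remark}

\subsection{A Plotkin type bound.}

The order of magnitude in the next proposition is known for codes \cite{ABP},
and the idea of estimating a weighted sum of the neighbors of a point goes
back to Konyagin \cite{Kon}. We need an explicit version, valid for all
feasible points of the program.

\begin{proposition}\label{prop plotkin}
If $\mu$ is $\eps$-free with $\eps>0$, and $\theta=1+1/\eps$, then
$M\leq\theta(3+\sqrt\theta)/2$.
\end{proposition}

\begin{proof}
This time let $P(\alpha)=\alpha+\eps$ for $-\eps<\alpha<1$, and $P(\alpha)=0$
elsewhere. Then $[P,P,P]=0$, and pointwise
\begin{equation}\label{major}
\tau\leq(1+\eps)e+P-\eps\one.
\end{equation}
Put $s:=\langle P\rangle$ and
$y:=\langle P\tau\rangle=\langle P^2\rangle-\eps s$. From \eqref{CS} and
\eqref{major},
\begin{equation*}
y^2\leq B(P,P)\leq(1+\eps)\langle P^2\rangle-\eps[P,P,\one]
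\leq(1+\eps)(y+\eps s)-\eps s^2.
\end{equation*}
Hence $\eps s^2-\eps(1+\eps)s\leq(1+\eps)y-y^2\leq(1+\eps)^2/4$, which gives
$s\leq(1+\eps)(1+\sqrt\theta)/2$. On the other hand, (T3) and \eqref{major}
give $0\leq\langle\tau\rangle\leq 1+\eps+s-\eps M$. The bound follows.
\end{proof}

An $\eps$-free distribution is also $0$-free, and $1+1/\eps=4m/(4m-n)$ when
$\eps=(4m-n)/n$. With Proposition \ref{prop dist} (i), we have proved:

\begin{theorem}\label{thm upper}
For $n\leq 4m$ and $\theta=4m/(4m-n)$,
\begin{equation*}
A_2^+(n,r,m)\leq\SDP(n,m)\leq
\min\Big\{4n,\ \frac{\theta(3+\sqrt\theta)}{2}\Big\}.
\end{equation*}
\end{theorem}

\section{Two families of linear codes}\label{sec:codes}

\subsection{Codes from sum-free sets.}

Let $q\geq 2$ be a power of $2$, let $\Tr:\F_q\to\F_2$ be the trace, and let
$\psi(\lambda):=(-1)^{\Tr(\lambda)}$. For a function $w$ on $V=\F_q^h$ we
write
\begin{equation*}
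\widehat w(v):=\sum_{\xi\in V}w(\xi)\psi(\xi\cdot v).
\end{equation*}
A subset $S$ of $V\setminus\{0\}$ is {\em sum-free} if no three of its
elements add up to $0$. Equivalently, its Cayley graph has no triangle.

\begin{lemma}\label{lem code}
Let $w$ take nonnegative integer values, let $S\subset V\setminus\{0\}$ be
sum-free, and let $0<\delta<m$ be integers. Assume that $\widehat w(0)=4m$,
that $\widehat w=4\delta$ on $S$, and that $\widehat w=0$ elsewhere. Then
there is an even linear code $\{c_v:v\in V\}$ of length $4m-w(0)$, with $|V|$
words and $r_2\geq m$. For $v\neq v'$, the distance $d(c_v,c_{v'})$ is
$2m-2\delta$ if $v+v'\in S$, and $2m$ otherwise.
\end{lemma}

\begin{proof}
For each $\xi\neq 0$, give $c_v$ exactly $w(\xi)$ coordinates equal to
$\Tr(\xi\cdot v)$. The length is $\widehat w(0)-w(0)$, the map
$v\mapsto c_v$ is $\F_2$-linear, and the weight of $c_v$ is
$(\widehat w(0)-\widehat w(v))/2$. This gives the distances, which are
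positive and even. The pairwise sums of three distinct elements of $V$ add up
to $0$, so one of them is not in $S$. We conclude with \eqref{criterion}.
\end{proof}

To go far into the Plotkin range with a short code, we need $w(0)$ to be
large while the average of $w$ stays bounded. It is essential that $w$ be
integer valued. Rounding real multiplicities at random would change the
weights by about $|V|^{1/2}$, whereas the gain we are after is of order
$|V|^{1/3}$.

We identify $f=(f_0,f_1,f_2)\in\F_q^3$ with the polynomial $f_0+f_1X+f_2X^2$.
With $p_x:=(1,x,x^2)$ we have $f(x)=f\cdot p_x$.

\begin{lemma}\label{lem conic}
The following hold:
\begin{enumerate}
\item For $x,y\in\F_q$ and $v\in\F_q^3$,
\begin{equation*}
\sum_{f\,:\,f(x)=y}\psi(f\cdot v)=
\begin{cases}
q^2\psi(\lambda y)&\text{if }v=\lambda p_x\text{ with }\lambda\in\F_q,\\
0&\text{if }v\notin\F_qp_x.
\end{cases}
\end{equation*}
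\item A nonzero vector has at most one expression $\lambda p_x$. If
$\lambda_1p_{x_1}+\lambda_2p_{x_2}+\lambda_3p_{x_3}=0$ with all
$\lambda_i\neq 0$, then $x_1=x_2=x_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The indicator of the condition $f(x)=y$ is
$q^{-1}\sum_\lambda\psi(\lambda f\cdot p_x+\lambda y)$. The sum over all $f$
of $\psi(f\cdot(v+\lambda p_x))$ is $q^3$ if $v=\lambda p_x$, and $0$
otherwise. This proves (i).

The first assertion of (ii) is read off the first two coordinates. If the
$x_i$ are not all equal, one of them occurs exactly once. We then have a
nontrivial relation between at most three distinct vectors $p_x$, which is
impossible by the Vandermonde determinant.
\end{proof}

\subsection{Codes with $q^3$ words.}

\begin{theorem}\label{thm cubic}
For every power $q\geq 2$ of $2$, there is an even linear code $C_q$ with
$q^3$ words and length $3q^3-q-3$, such that $r_2(C_q)\geq 3q^3/4$. Its
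nonzero weights are $3q^3/2$ and $3q^3/2-q^2$, and the words of the smaller
weight form a sum-free set.
\end{theorem}

\begin{proof}
Fix an irreducible cubic polynomial $g$ over $\F_q$. Let $Z(f)$ be the number
of $x\in\F_q$ with $f(x)=0$, and define on $V=\F_q^3$
\begin{equation*}
w(f):=3+Z(f)-Z(f+g).
\end{equation*}
Since $f+g$ has degree $3$, we have $w\geq 0$. Since $g$ has no root,
$w(0)=q+3$. Applying Lemma \ref{lem conic} (i) for each $x$, with $y=0$ and
with $y=g(x)$, we obtain
\begin{equation*}
\widehat w(v)=3q^3\,1_{v=0}+
q^2\sum_{(\lambda,x)\,:\,v=\lambda p_x}\big(1-\psi(\lambda g(x))\big).
\end{equation*}
The terms with $\lambda=0$ vanish. Therefore $\widehat w(0)=3q^3$,
$\widehat w=2q^2$ on
\begin{equation*}
S:=\{\lambda p_x\ :\ \Tr(\lambda g(x))=1\},
\end{equation*}
and $\widehat w=0$ elsewhere. If three elements $\lambda_ip_{x_i}$ of $S$ add
up to $0$, then the $x_i$ have a common value $x$ by Lemma \ref{lem conic}
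(ii), and $\lambda_1+\lambda_2+\lambda_3=0$. Multiplying by $g(x)$ and taking
traces gives $1=0$. So $S$ is sum-free, and Lemma \ref{lem code} applies with
$m=3q^3/4$ and $\delta=q^2/2$.
\end{proof}

\begin{remark}
Triangle-free Cayley graphs with $M$ vertices, degree of order $M^{2/3}$ and
nontrivial eigenvalues $O(M^{1/3})$ were first constructed by Alon \cite{Al},
and their relevance to list decoding was discovered in \cite{ABP}. The set
$S$ is a variant of a later construction of Kopparty, described in \cite{Co},
which corresponds to $1/x$ in place of $g(x)$. What we add is the use of the
spectrum as a list of coordinates. The eigenvalues of the graph are the
numbers $\frac q2(w(f)-3)$, and the nontrivial ones lie in an arithmetic
progression of bounded length. This is what makes the length of $C_q$ linear
in its size. By Theorem \ref{thm upper}, a code with $q^3$ words in the
Plotkin range has length at least $q^3/4$.
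\end{remark}

\subsection{Codes with $q^4$ words.}

The constant $3$ in the definition of $w$ can be lowered to $1$ by making the
subtracted sets disjoint. The resulting codes have more words than
coordinates, and $4m-n$ is now of order $n^{1/4}$.

\begin{theorem}\label{thm quartic}
For every power $q\geq 4$ of $2$, there is an even linear code $D_q$ with
$q^4$ words and length $q^4-q^3-q+1$, such that $r_2(D_q)\geq(q^4-q^3)/4$.
\end{theorem}

\begin{proof}
On $V=\F_q\times\F_q^3$, let
\begin{equation*}
w(z,f):=1_{z\neq 0}+\sum_{x\neq 0}1_{f(x)=0}\,(1_{z=0}-1_{z=x}).
\end{equation*}
For $z\neq 0$ this is $1_{f(z)\neq 0}$, and for $z=0$ it is the number of
nonzero roots of $f$. Hence $w\geq 0$ and $w(0,0)=q-1$. By Lemma
\ref{lem conic} (i),
\begin{equation*}
\widehat w(u,v)=q^3\,1_{v=0}\,(q1_{u=0}-1)
+q^2\sum_{x\neq 0}1_{v\in\F_qp_x}\big(1-\psi(xu)\big).
\end{equation*}
This gives $\widehat w(0,0)=q^4-q^3$, and
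$\widehat w(u,0)=-q^3+q^2\cdot q=0$ for $u\neq 0$. For $v\neq 0$, the value
is $2q^2$ on
\begin{equation*}
S:=\{(u,\lambda p_x)\ :\ \lambda\neq 0,\ \Tr(xu)=1\}
\end{equation*}
and $0$ elsewhere. Three elements of $S$ with sum $0$ have the same $x$, by
Lemma \ref{lem conic} (ii), and then $0=\Tr(x(u_1+u_2+u_3))=1$. So $S$ is
sum-free. Lemma \ref{lem code} applies with $m=(q^4-q^3)/4$ and
$\delta=q^2/2$, where $\delta<m$ because $q\geq 4$.
\end{proof}

\section{Lower bounds for $A_2^+(n,r,m)$}\label{sec:lower}

\subsection{Special lengths.}

\begin{theorem}\label{thm special}
The following hold:
\begin{enumerate}
\item If $m\geq 2$ and a Hadamard matrix of order $4m$ exists, then
\begin{equation*}
A_2(4m-1,r,m)=A_2^+(4m,r,m)=\SDP(4m,m)=16m.
\end{equation*}
\item Let $q\geq 2$ be a power of $2$, let $k\geq 1$, $n=k(3q^3-q-3)$ and
$m=3kq^3/4$. Then
\begin{equation*}
q^3\leq A_2^+(n,r,m)\leq\SDP(n,m)<\frac{3\sqrt3}{2}\,q^3<2.6\,q^3.
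\end{equation*}
\item Let $q\geq 4$ be a power of $2$, let $4m=q^4-q^3$ and
$4m-q<n\leq 4m$. Then
\begin{equation*}
n<q^4\leq A_2^+(n,r,m)\leq\SDP(n,m)\leq 4n.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The rows of the matrix and their opposites give a code $C$ with $8m$
words and distances $2m$ and $4m$. If $u$ has weight $2$, then $C+u$ is
disjoint from $C$, because $2m>2$. The union is even, and among any three of
its words two lie in the same translate. By \eqref{criterion},
$A_2^+(4m,r,m)\geq 16m$, and Theorem \ref{thm upper} gives equality.

(ii) Repeat $k$ times each word of $C_q$. Here $\theta=3q^2/(1+3/q)$, so
$\sqrt\theta<\sqrt3\,q$ and
\begin{equation*}
\frac{\theta(3+\sqrt\theta)}{2}<
\frac{3\sqrt3}{2}\,q^3\,\frac{1+\sqrt3/q}{1+3/q}<\frac{3\sqrt3}{2}\,q^3.
\end{equation*}

(iii) Append zeros to $D_q$, and apply Theorem \ref{thm upper}.
\end{proof}

\subsection{Arbitrary lengths.}

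As in Levenshtein's construction, we reach all parameters by juxtaposing
codes. The Hadamard conjecture is not needed, because a positive proportion
of the rows of a Hadamard matrix is enough. The following lemma is known,
with better constants \cite{dLG,GS}. We include a short proof.

\begin{lemma}\label{lem partial}
There is a constant $c_0>0$ such that, for every positive multiple $\ell$ of
$4$, the space $H_\ell$ contains at least $c_0\ell$ words at mutual distance
exactly $\ell/2$.
\end{lemma}

\begin{proof}
Every large odd integer $N$ is a sum of three primes $p_i=N/3+o(N)$, see
\cite{MMS}. Take $N=\ell/2-3$, so that $\ell=\sum_i2(p_i+1)$. Paley's
constructions give a Hadamard matrix of order $2(p+1)$ for every odd prime
$p$ \cite{Pa}. Put side by side the first $2\min_i(p_i+1)$ rows of the three
matrices. This gives at least $\ell/4$ orthogonal sign vectors of length
$\ell$ when $\ell$ is large. For the finitely many remaining $\ell$, take one
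word and decrease $c_0$.
\end{proof}

\begin{theorem}\label{thm main}
There is an absolute constant $c>0$ such that, for all positive integers
$n\leq 4m$,
\begin{equation*}
c\min\{n,\theta^{3/2}\}\leq A_2^+(n,r,m)\leq\SDP(n,m)\leq
4\min\{n,\theta^{3/2}\},\qquad\theta=\frac{4m}{4m-n}.
\end{equation*}
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm upper}, since $\theta\geq 1$.
For the lower bound, put $j:=4m-n$, $c_1:=3+1/c_0$, and
\begin{equation*}
Q:=\min\big\{(\theta/6)^{1/2},\ (2m/c_1)^{1/3}\big\}.
\end{equation*}
As $2m\geq n/2$, the number $Q^3$ is at least an absolute constant times
$\min\{n,\theta^{3/2}\}$. It is thus enough to find a code with at least
$Q^3/8$ words. If $Q<2$, a single word will do. Otherwise, let $q\geq 2$ be
the power of $2$ with $Q/2<q\leq Q$, and set
\begin{equation*}
k:=\Big\lceil\frac{j}{q+3}\Big\rceil,\qquad\ell:=4m-3kq^3.
\end{equation*}
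The integer $\ell$ is a multiple of $4$. We have $k\leq j/q+1$, and the
choice of $Q$ gives $3jq^2\leq 2m$ and $c_1q^3\leq 2m$. Hence
\begin{equation*}
\ell\geq 4m-3jq^2-3q^3\geq 2m-3q^3\geq q^3/c_0.
\end{equation*}
By Lemma \ref{lem partial}, we can choose words $h_v\in H_\ell$, indexed by
$v\in\F_q^3$, at mutual distance $\ell/2$. Let $c_v$ be the words of $C_q$
and let $S$ be the sum-free set used in Theorem \ref{thm cubic}. Consider the
words
\begin{equation*}
(\underbrace{c_v,\dots,c_v}_{k},h_v),\qquad v\in\F_q^3.
\end{equation*}
Their length is $4m-k(q+3)\leq n$, and we append zeros to make it equal to
$n$. The distance between the words with indices $v\neq v'$ is
$3kq^3/2+\ell/2=2m$ if $v+v'\notin S$, and $2m-kq^2$ otherwise. Both numbers
are positive and even. Since $S$ is sum-free, \eqref{criterion} shows that
this code has $r_2\geq m$. It has $q^3>Q^3/8$ words.
\end{proof}

\begin{remark}
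The other two pseudo-distances of \cite{BZ} behave differently. For three
points, the average radius $\rr$ is one sixth of the sum of the three
distances, and the generalized Hamming distance is $3\rr$. If $\rr\geq m$ on
all triples of a code with at least three words, then its mean distance is at
least $2m$, and Plotkin's argument bounds its size by $\theta$. The code
$C_q$ exceeds $\theta$ by the factor $(q+3)/3$, which is of order $n^{1/3}$.
\end{remark}

\section{Numerical results}\label{sec:num}

Five entries of \cite[Table 2]{BZ} are attained by simple codes, and they are
also the values given by Theorem \ref{thm upper}. The equalities
$A_2^+(12,r,3)=48$ and $A_2^+(16,r,4)=64$ are cases of Theorem
\ref{thm special} (i). The $16$ cuts of the complete graph $K_5$ form a linear
code of length $10$ with nonzero weights $4$ and $6$. The sum of two distinct
words of weight $4$ has weight $6$, so $A_2^+(10,r,3)=16$. Next, take the ten
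words obtained from $(1;11100)$ and $(0;10100)$ by shifting cyclically the
last five coordinates. Their distances are $2$ and $4$, and the pairs at
distance $2$ form the Petersen graph. Repeating these words two or three
times gives $A_2^+(12,r,4)=A_2^+(18,r,6)=10$.

The closed formula of Theorem \ref{thm upper} also reproduces the computed
values $14$, $13$, $18$, $30$, $12$ for $(n,m)=(13,4)$, $(16,5)$, $(17,5)$,
$(18,5)$, $(19,6)$. It can be weaker than the full program: for
$(n,m)=(15,4)$ it gives $56$ instead of $36$.

Table \ref{tab} lists some of the codes of Section \ref{sec:codes}. The
column $\lfloor 2\theta\rfloor$ is an upper bound for the size of a union of
two codes of minimum distance $2m$.

\begin{table}[htb]
\begin{tabular}{c|r|r|r|r|r}
code & $n$ & $m$ & $\lfloor 2\theta\rfloor$ & size & Theorem \ref{thm upper}\\
\hline
$D_4$    & 189   & 48    & 128  & 256   & 352\\
$C_8$    & 1525  & 384   & 279  & 512   & 1034\\
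$D_8$    & 3577  & 896   & 1024 & 4096  & 6560\\
$C_{16}$ & 12269 & 3072  & 1293 & 4096  & 9193\\
$D_{16}$ & 61425 & 15360 & 8192 & 65536 & 137216\\
\hline
\end{tabular}\\[0.3cm]
\caption{Lower and upper bounds on $A_2^+(n,r,m)$.}
\label{tab}
\end{table}

Two constants remain undetermined. For large $\theta$ and unrestricted
length, the codes $C_q$ have about $3^{-3/2}\theta^{3/2}$ words, and the
upper bound is about $\theta^{3/2}/2$. For $4m-n$ positive and small, the
codes $D_q$ have about $n$ words, two Hadamard codes give about $2n$ words
when $4m-n=1$, and the upper bound is $4n$.

\end{document}
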